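\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\Ds}{\mathcal{D}_s}
\newcommand{\Dc}{\mathcal{D}_c}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pf}{P_{\mathrm{fail}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Inside the Phase Transition of Corrupted Sensing:\\ A Universal Profile and a Skewness Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu and Lei \cite{ZLL}, complementing Foygel and Mackey \cite{FM}, located the phase transition of corrupted sensing with $m$ Gaussian measurements up to a window of order $\sqrt m$. We determine the failure probability inside this window, for non-Gaussian matrices and general convex regularizers with incoherent tangent cones. The entries may follow any sufficiently smooth law with finite moments, or any law with finite moments after a vanishing Gaussian dither. The profile of the transition is universal, but its position is not. It moves by the third moment of the entries times an explicit functional of the two cones, and this shift can be as large as the window. For Gaussian matrices we also give an exact formula that needs no incoherence.
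\end{abstract}

\section{Introduction}
In corrupted sensing one observes
\begin{equation}\label{model}
y=\Psi x^\star+v^\star ,
\end{equation}
with a known matrix $\Psi\in\R^{m\times n}$, and wishes to separate the signal $x^\star$ from the corruption $v^\star$. If convex functions $f$ and $g$ encode their structures, two standard estimators are
\begin{align}
&\min f(x)\quad\text{s.t. } y=\Psi x+v,\quad g(v)\le g(v^\star),\label{P1}\\
&\min g(v)\quad\text{s.t. } y=\Psi x+v,\quad f(x)\le f(x^\star).\label{P2}
\end{align}
A program \emph{fails} if $(x^\star,v^\star)$ is not its unique solution. Both programs fail on the same event, whose probability we denote by $\Pf$.

Let $\Psi$ be standard Gaussian, and let $\omega_s,\omega_c$ be the spherical Gaussian widths of the two tangent cones. The main theorem of \cite{ZLL} states that
\begin{equation}\label{old}
\sqrt m<\sqrt{\omega_s^2+\omega_c^2}-t\quad\Longrightarrow\quad \Pf\ge 1-e^{-t^2/2},
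\end{equation}
and \cite{FM} contains the matching guarantee of success. Sun, Cui and Liu \cite{SCL} and Han and Ren \cite{HR} later proved two-sided Gaussian statements of the same precision. None of these results gives the value of $\Pf$ inside the window.

Less is known for other matrices. Chen and Liu \cite{CL} treat sub-Gaussian corrupted sensing up to constant factors. Universality of convex phase transitions was observed by Donoho and Tanner \cite{DT}. Oymak and Tropp \cite{OT} proved it for one cone and a fully random matrix, and Han and Shen \cite{HS} proved it for min-max values over sets with bounded coordinates. Both results concern the leading order and do not resolve the window.

This paper resolves the window for model \eqref{model}. For entries with third moment $\kappa$, the transition keeps its Gaussian profile and is translated by $\kappa\Gamma$ measurements, where $\Gamma$ is given by \eqref{Gamma}. The shift is negligible for a sparse signal with sparse corruption. It can be of order $\sqrt m$ for a binary signal with sparse corruption.

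\section{Preliminaries}
Below, $h$ is a standard Gaussian vector, $\gamma$ is a standard Gaussian variable with distribution function $\Phi$, and $\|\cdot\|$ is the Euclidean or operator norm.

For a closed convex cone $\cC\subset\R^n$, let $\cC^\circ$ be its polar and $\Pi_\cC$ the projection onto $\cC$. The statistical dimension $\delta(\cC)=\E\|\Pi_\cC h\|^2$ lies between $\omega^2$ and $\omega^2+1$, where $\omega$ is the Gaussian width of $\cC\cap S^{n-1}$ \cite{ALMT}. The conic intrinsic volumes of $\cC$ form the law of an integer variable $V_\cC$ with mean $\delta(\cC)$. We use the following facts from \cite{ALMT,MT}. The variable $\|\Pi_\cC h\|^2$ is chi-square with $V_\cC$ degrees of freedom. The law of $V_{\cC^\circ}$ is that of $n-V_\cC$, and products of cones correspond to independent sums. Moreover,
\begin{equation}\label{MTb}
\Var V_\cC\le2\delta(\cC),\qquad \E e^{sV_\cC}\le\exp\big(\tfrac12\delta(\cC)(e^{2s}-1)\big)\quad(s\in\R).
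\end{equation}
Kabluchko \cite{Kab}, strengthening \cite{GNP}, showed that $\Var V_\cC\ge\frac43\|\E\Pi_\cC h\|^2$ and that $V_\cC$ is asymptotically normal whenever its variance diverges.

We also need quantities that depend on the coordinate system. The \emph{coherence} of $\cC$ is $\mu(\cC)=\|\E\Pi_\cC h\|_\infty$. It equals $\mu(\cC^\circ)$, because $\Pi_\cC h+\Pi_{\cC^\circ}h=h$. With $u=\Pi_\cC h$, put
\[
\beta_1(\cC)=\sum_j\E\,u_j(h_j^2-1),\qquad \beta_2(\cC)=\sum_j\E\,u_j^2h_j,\qquad \beta_3(\cC)=\sum_j\E\,u_j^3 .
\]

The tangent cone $\Ds$ consists of all $u$ such that $f(x^\star+tu)\le f(x^\star)$ for some $t>0$. The cone $\Dc$ is defined in the same way from $g$ and $v^\star$. As in \cite{ZLL}, both are assumed closed. We write
\[
\cC=\Ds,\quad \cK=\Dc^\circ,\quad d=\delta(\Ds),\quad V=V_{\Ds\times\Dc},\quad \delta=\E V=\delta(\Ds)+\delta(\Dc),\quad \sigma^2=\Var V,
\]
and define
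\begin{equation}\label{Gamma}
\Gamma=\frac{2\beta_1(\cC)\beta_3(\cK)-3\beta_2(\cC)\beta_2(\cK)+2\beta_3(\cC)\beta_1(\cK)}{6\,d^{3/2}} .
\end{equation}

\section{Main Results}
Let $N=m+n$. Fix a random variable $\zeta$ with mean $0$, variance $1$ and finite moments of all orders. The entries of $\Psi$ are i.i.d.\ and of one of two types.
\begin{itemize}
\item[(E1)] \emph{Smooth.} They are distributed as $\zeta$, which has a $C^\infty$ density $\varrho$ with $\E|\varrho^{(k)}(\zeta)/\varrho(\zeta)|^\ell<\infty$ for all $k,\ell\geq1$. Examples are standardized finite Gaussian mixtures and the logistic, Gumbel and log-normal laws.
\item[(E2)] \emph{Dithered.} They are distributed as $\sqrt{1-\varsigma}\,\zeta+\sqrt\varsigma\,\gamma$, with $\gamma$ independent of $\zeta$ and $N^{-\varepsilon}\le\varsigma\le1$. Here $\zeta$ may be discrete.
\end{itemize}
In both cases $\kappa=\E\Psi_{11}^3$.

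\begin{theorem}[Failure probability inside the window]\label{th1}
There is an absolute constant $\varepsilon>0$ with the following property. Consider a sequence of problems with $N\to\infty$, entries of type (E1) or (E2), and closed tangent cones satisfying
\begin{equation}\label{geo}
d\ge N^{1-\varepsilon},\qquad \mu(\Ds)\le N^\varepsilon,\qquad \mu(\Dc)\le N^\varepsilon .
\end{equation}
Then, for every fixed $\eta>0$,
\begin{equation}\label{main}
\P\{V+\kappa\Gamma>m+\eta\sqrt d\}-o(1)\le\Pf\le\P\{V+\kappa\Gamma>m-\eta\sqrt d\}+o(1).
\end{equation}
If in addition $\liminf\sigma^2/d>0$, then
\begin{equation}\label{profile}
\Pf=\Phi\Big(\frac{\delta(\Ds)+\delta(\Dc)+\kappa\Gamma-m}{\sigma}\Big)+o(1).
\end{equation}
\end{theorem}

For Gaussian entries, neither \eqref{geo} nor a limit is needed.

\begin{theorem}[Gaussian matrices]\label{th2}
If $\Psi$ is standard Gaussian and the closed cones $\Ds,\Dc$ are not both subspaces, then
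\[
\Pf=2\,\P\{V-m\in\{1,3,5,\dots\}\},\qquad\text{and hence}\qquad \P\{V>m\}\le\Pf\le\P\{V\ge m\}.
\]
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix \ref{appA}.
\end{proof}

\begin{remark}[Comparison with \cite{ZLL}]
Under the hypothesis of \eqref{old} we have $\sqrt\delta\ge\sqrt m+t$. Theorem \ref{th2} and the Chernoff bound from \eqref{MTb} give
\[
1-\Pf\le\exp\Big(-\frac{t^2}2-\big[t\sqrt m-m\log(1+t/\sqrt m)\big]\Big).
\]
The bracket is nonnegative and tends to $t^2/2$ as $m\to\infty$. So \eqref{old} follows, and its exponent is asymptotically doubled. The bound \eqref{MTb} also gives $\P\{V\le\delta-x\}\le e^{-x^2/(4\delta)}$ for $x\geq0$. In the setting of Theorem \ref{th1} we have $\Gamma=o(d)$ by \eqref{Gbound} below, and therefore, for fixed $t>0$,
\[
\sqrt m\le\sqrt{\omega_s^2+\omega_c^2+\kappa\Gamma}-t\quad\Longrightarrow\quad\Pf\ge1-e^{-t^2}-o(1).
\]
Section \ref{secEx} shows that the term $\kappa\Gamma$ cannot be omitted.
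\end{remark}

\begin{remark}[Related results]
For Gaussian compressed sensing without corruption, the normal profile is due to Goldstein, Nourdin and Peccati \cite{GNP}. Han and Ren \cite{HR} describe an exact formula for Gaussian images of cones as apparently unavailable. Theorem \ref{th2} supplies one, but it is a short consequence of the kinematic formula and \cite{GKZ}; the main contribution here is Theorem \ref{th1}. If either cone is a subspace, then $\Gamma=0$ by symmetry, so the shift comes from the interaction of the two cones. A different correction to universality, driven by the fourth cumulant, is known for the smallest singular value \cite{EGP}.
\end{remark}

\begin{remark}[Method]
We extract a small Gaussian component from $\Psi$ by the reverse heat flow of Erd\H{o}s et al.\ \cite{EPRSY}. Gordon's comparison, used in both directions as in \cite{TOH}, turns this component into a strongly convex-concave game with a random field. We analyze the game by a cumulant expansion \cite{KKP} along an adaptive path in the style of Barbier and Macris \cite{BM}, with bounded coordinates as in \cite{HS}. The key observation is that changing one matrix entry is exactly equivalent to a nonlinear shift of two coordinates of the field. A change of variables (a finite-dimensional case of \cite{Ramer}) then gives expansions of every order, although the optimizer is only Lipschitz.
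\end{remark}

\begin{remark}[Scope]
Theorem \ref{th1} is asymptotic, and we have not optimized $\varepsilon$. It does not cover discrete entries without dither.
\end{remark}

\section{Examples}\label{secEx}
We evaluate $\Gamma$ analytically in three cases, with $m/n$ tending to a positive constant.

\emph{The $\ell_1$ cone.} Let $g=\|\cdot\|_1$, and let $v^\star$ have support $I$ and signs $s_i$, with $|I|/m\to\rho\in(0,1)$. Then $(\Pi_\cK h)_i=\Theta s_i$ on $I$, while off $I$ it is $h_i$ clipped to $[-\Theta,\Theta]$. Here $\Theta\ge0$ minimizes
\[
\sum_{i\in I}(h_i-\Theta s_i)^2+\sum_{i\notin I}(|h_i|-\Theta)_+^2 .
\]
Since $\Theta\le\|h\|/\sqrt{|I|}$, all moments of $\Theta$ are bounded. By convexity and the law of large numbers, $\Theta$ converges in probability to the positive root $\Theta_\rho$ of $\rho\Theta_\rho=(1-\rho)\E(|\gamma|-\Theta_\rho)_+$. Coordinates outside $I$ contribute nothing to $\E\Pi_\cK h$ or to $\beta_k(\cK)$, by sign symmetry. Thus $\mu(\cK)=O(1)$ and $\liminf\sigma^2/m>0$. Using Cauchy--Schwarz for the first two quantities, we get
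\[
\beta_1(\cK)=O(\sqrt m),\qquad\beta_2(\cK)=O(\sqrt m),\qquad\beta_3(\cK)=(\Theta_\rho^3+o(1))\sum_{i\in I}s_i .
\]

\emph{Sparse signal, sparse corruption.} Let also $f=\|\cdot\|_1$, with a limiting sparsity fraction in $(0,1)$. Then $\beta_1(\cC)=-\beta_1(\cC^\circ)=O(\sqrt n)$ and every $\beta_k$ is $O(N)$. Hence $\Gamma=O(1)$. The whole transition curve is universal, even for skewed entries.

\emph{Binary signal, sparse corruption.} Let $x^\star\in\{\pm1\}^n$ and $f=\|\cdot\|_\infty$. Then $\cC$ is an orthant, $d=n/2$, and $\beta_1(\cC)=-(2\pi)^{-1/2}\sum_jx_j^\star$. So \eqref{profile} holds with
\[
\Gamma=-\frac{2\Theta_\rho^3}{3\sqrt\pi\,n^{3/2}}\Big(\sum_jx_j^\star\Big)\Big(\sum_{i\in I}s_i\Big)+o(\sqrt n).
\]
The threshold now depends on the signs of the signal and the corruption. Since $\kappa$ can be arbitrarily large under (E1), the transition can move by any fixed number of window widths, in either direction.

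\emph{Two orthants.} If $\cC=\cK=\R^n_+$, failure means that the zero-sum game with matrix $\Psi$, in which the column player maximizes, has nonnegative value. Here $\beta_2=\beta_3=2\beta_1=2n/\sqrt{2\pi}$, $\delta=m$ and $\sigma^2=n/2$. Therefore $\Pf=\Phi(-4\kappa/(3\pi))+o(1)$. For symmetric entries, the limit law of the value is given by Zhou \cite{Zhou}.

\section{Conclusion}
Under the hypotheses of Theorem \ref{th1}, the transition curve of corrupted sensing depends on the law of the standardized entries only through its third moment, which translates the curve by $\kappa\Gamma$. Removing the dither for discrete laws, and allowing cones of much smaller statistical dimension, are left open.

\appendices
\section{Proof of Main Results}\label{appA}
We first give deterministic conditions for failure and success, then collect tools and introduce the auxiliary game, and finally prove the theorems. Throughout,
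\[
M=N^\varepsilon,\qquad \nu=1/M .
\]

\subsection{Conditions for Failure and Success}
The polarity argument in the next lemma is that of \cite{OT,ZLL}.

\begin{lemma}\label{Lgeo}
Each of \eqref{P1}, \eqref{P2} fails if and only if some $u\in\cC\setminus\{0\}$ has $-\Psi u\in\Dc$. Suppose that $\cC,\cK$ are nonzero and not both subspaces, and let $u,r$ range over their unit vectors. Then
\[
\min_r\max_u\ip r{\Psi u}>0\ \Longrightarrow\ \text{failure},\qquad
\min_u\max_r\ip r{-\Psi u}>0\ \Longrightarrow\ \text{success}.
\]
\end{lemma}
\begin{proof}
Failure means that some $u\ne0$ satisfies $f(x^\star+u)\le f(x^\star)$ and $g(v^\star-\Psi u)\le g(v^\star)$. By convexity this is the stated condition. The second implication follows from $\Dc=\cK^\circ$.

Under the hypothesis of the first implication, the convex cone $\Psi\cC+\Dc$ has polar $\{0\}$, so it equals $\R^m$. Choose $e\in\cC\times\Dc$ with $-e\notin\cC\times\Dc$. Then choose $e'\in\cC\times\Dc$ with $[\Psi\ I]e'=-[\Psi\ I]e$. The vector $e+e'$ is a nonzero element of $\cC\times\Dc$ in the kernel of $[\Psi\ I]$, and its first block is the required $u$.
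\end{proof}

\subsection{Other Useful Tools}
\begin{lemma}[Gordon's comparison \cite{Gordon,TOH}]\label{Lgordon}
Let $r,u$ range over compact subsets of unit spheres, and let $\psi$ be continuous. For independent standard Gaussian $G,\gamma,h,h'$ and every $c\in\R$,
\[
\P\{\min_r\max_u[\ip r{Gu}+\gamma+\psi(r,u)]\ge c\}\ge\P\{\min_r\max_u[\ip hu-\ip{h'}r+\psi(r,u)]\ge c\}.
\]
\end{lemma}

\begin{lemma}[Moment and concentration bounds]\label{Ltools}
Let $k\ge2$. For locally Lipschitz $\varphi:\R^n\to\R$ and $X:\R^n\to\R^n$, evaluated at $h$, the following hold with $c_k$ independent of $n$.
\begin{enumerate}
\item[(a)] \cite{Pisier}: $\E|\varphi-\E\varphi|^k\le c_k\E\|\nabla\varphi\|^k$.
\item[(b)] \cite[Sec.~1.5]{Nualart}: $\E|\ip hX-\operatorname{div}X|^k\le c_k\E(\|X\|^k+\|\nabla X\|_F^k)$.
\end{enumerate}
For a bounded function $\varphi$ of arbitrary independent variables $A_j$, we have:
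\begin{enumerate}
\item[(c)] \cite[Thm.~6.7]{BLM}: if $\sum_j\sup_{A_j'}(\varphi(A)-\varphi(\dots,A_j',\dots))^2\le v$ always, then $\P\{|\varphi-\E\varphi|>x\}\le2e^{-x^2/(2v)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A Gaussian component]\label{Lheat}
Under (E1) or (E2), the law of $\Psi_{11}$ is within $O(N^{-3})$ in total variation of the law of $\sqrt{1-\nu}\,A_{11}+\sqrt\nu\,\gamma$. Here $A_{11}$ is independent of $\gamma$, has mean $0$ and variance $1$, and satisfies $|A_{11}|\le M$. Its third moment $\kappa'$ obeys $(1-\nu)^{3/2}\kappa'=\kappa+O(N^{-1})$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{appB}.
\end{proof}

\subsection{An Auxiliary Game}
In this subsection and in Appendix \ref{appC} we assume
\begin{equation}\label{stand}
m+n\le2N,\qquad d\ge N/M,\qquad\mu(\cC),\mu(\cK)\le M,\qquad|\delta-m|\le2M^6\sqrt N .
\end{equation}
Note that $\delta-m=d-\delta(\cK)$.

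We write $X=O_*(x)$ if $\|X\|_{L^k}\le c_kM^cx$ for every $k\geq1$, where the exponent $c$ depends on neither $k$ nor $\varepsilon$. Such bounds can be added and multiplied, and they will be uniform in all indices and parameters. Only finitely many exponents $c$ occur in the proof. We choose $\varepsilon$ so that $M^c\le N^{1/10}$ for all of them, and take $N$ large.

Let $A\in\R^{m\times n}$ have i.i.d.\ entries as in Lemma \ref{Lheat}. For $M_1,M_2\in\{2M,4M\}$ put
\[
U=\cC\cap[-M_1,M_1]^n,\qquad R=\cK\cap[-M_2,M_2]^m .
\]
Take parameters $\tau\in[0,1]$ and $\vartheta=(a_1,a_2,b_1,b_2)\in[\nu/4,2]^4$, and set $\lambda=\sqrt{\tau/d}$. The field $w=(p,q)\in\R^n\times\R^m$ is the sum of $w^0=(p^0,q^0)$ and $w^1=(p^1,q^1)$. Their coordinates are independent centered Gaussians, independent of $A$, with variance $\nu/2$ in $w^0$, $a_1$ in $p^1$, and $a_2$ in $q^1$. Define
\[
L(u,r)=\lambda\ip r{Au}+\ip pu-\ip qr-\frac{b_1}2\|u\|^2+\frac{b_2}2\|r\|^2,\qquad F=\max_{u\in U}\min_{r\in R}L(u,r).
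\]
From now on $z=(u,r)$ denotes the unique saddle point.

For a Gaussian coordinate $x$ of variance $a$, define $H_\ell(x)$ by $\exp(sx/a-s^2/(2a))=\sum_\ell s^\ell H_\ell(x)/\ell!$. Thus $H_1=x/a$ and $H_2=x^2/a^2-1/a$. For $k+\ell\le3$ put
\[
S_{k\ell}=\sum_ju_j^kH_\ell(p^1_j),\qquad T_{k\ell}=\sum_ir_i^kH_\ell(q^1_i),
\]
and define $S^0_{k\ell},T^0_{k\ell}$ in the same way from $p^0,q^0$.

The \emph{straight path} is
\[
a_1=a_2=1-\tau-\nu/2,\qquad b_1=b_2=1-\tau,\qquad0\le\tau\le1-\nu ,
\]
and $F_\tau$ is the value along it. At $\tau=0$ the field is standard Gaussian and $z=(\Pi_Up,\Pi_Rq)$. Each coordinate of $(\Pi_\cC p,\Pi_\cK q)$ is $1$-Lipschitz, with mean at most $M$ in absolute value. Hence, outside an event of probability at most $4Ne^{-M^2/2}$,
\begin{equation}\label{init}
z=(\Pi_\cC p,\Pi_\cK q),\qquad 2F_0=\|\Pi_\cC p\|^2-\|\Pi_\cK q\|^2 .
\end{equation}

\begin{lemma}[Conserved statistics]\label{Lstat}
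Along the straight path, each of $S_{20},S_{11},T_{20},T_{11}$ equals $d+O_*(\sqrt N)$, and for $k=1,2,3$,
\[
S_{k,3-k}=\beta_k(\cC)+O_*(\sqrt N),\qquad T_{k,3-k}=\beta_k(\cK)+O_*(\sqrt N).
\]
The same holds for $S^0$ and $T^0$.
\end{lemma}

\begin{lemma}[The value]\label{Lvalue}
For all four choices of $(M_1,M_2)$,
\begin{equation}\label{mean}
2\,\E F_{1-\nu}=\delta-m+\kappa\Gamma+O_*(1).
\end{equation}
For fixed $s\in\R$ and $\theta=2s/\sqrt d$,
\begin{equation}\label{cf}
\E e^{\ii\theta F_{1-\nu}}=e^{2s^2+\ii\theta\kappa\Gamma/2}\,\E e^{\ii\theta F_0}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{appC}.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
\textbf{Step 1: reductions.} By Lemma \ref{Lgeo}, failure depends only on $\Psi$ and the cones. If both cones are subspaces, then $\Gamma=0$ and $V=\delta$. Since $\Psi$ has a density, failure then occurs almost surely if $\delta>m$ and almost never otherwise. So \eqref{main} holds, and we exclude this case.

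It suffices to prove \eqref{main} under \eqref{stand}. Indeed, $|\beta_k|=O(NM^k)$ for both cones, so
\begin{equation}\label{Gbound}
|\Gamma|=O(M^{11/2}\sqrt N),\qquad\sigma=O(\sqrt N).
\end{equation}
Suppose $\delta-m>2M^6\sqrt N$. Append rows to $\Psi$, and replace $\Dc$ by $\Dc\times\{0\}$, until $\delta-m\in[M^6\sqrt N,2M^6\sqrt N]$. The enlarged problem satisfies \eqref{stand}. By \eqref{main}, \eqref{Gbound} and Chebyshev's inequality, it fails with probability $1-o(1)$. Its failure implies that of the original problem, for which both sides of \eqref{main} also tend to $1$. If $m-\delta>2M^6\sqrt N$, append $k$ columns instead and replace $\Ds$ by $\Ds\times\R^k$. Success of the enlarged problem implies success of the original, and the same argument applies.

By Lemma \ref{Lheat} we may also assume that $\Psi=\sqrt{1-\nu}\,A+\sqrt\nu\,G$, with $G$ standard Gaussian and independent of $A$.

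\textbf{Step 2: removing one box.} Work at the end of the straight path, where $b_1=b_2=\nu$ and $w\sim N(0,\nu I)$. Let $F$ and $z=(u,r)$ correspond to $M_1=M_2=2M$. Let $F'$ be the value for $(M_1,M_2)=(2M,4M)$. Let $F_*$ and $z_*=(u_*,r_*)$ be the value and saddle point on $U\times\cK$. The two saddle inequalities give
\begin{equation}\label{gap}
F\ge L(u_*,r)+\tfrac\nu2\|u-u_*\|^2\ge F_*+\tfrac\nu2\|z-z_*\|^2 .
\end{equation}
Put $\ell=\|r-r_*\|$. If $\ell\le2M$, then $r_*$ lies in the larger box and $F_*=F'$. Otherwise $r+(2M/\ell)(r_*-r)$ lies in $\cK$ and in the larger box. Convexity of $\max_{u'\in U}L(u',\cdot)$ and \eqref{gap} then give
\[
F-F'\ge\frac{2M}{\ell}(F-F_*)\ge\ell ,
\]
so that $F-F_*\le(F-F')^2$.

Now $F-F'\ge0$, and $\E(F-F')=O_*(1)$ by \eqref{mean}. Also $\ip pu=\frac\nu2(S_{11}+S^0_{11})$, and similarly for $\ip qr$. Markov's inequality, \eqref{gap} and Lemma \ref{Lstat} therefore show that, for an absolute $c$ and with probability $1-o(1)$,
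\begin{equation}\label{good}
F-F_*\le M^c,\qquad\big|\|u_*\|^2-d\big|+|\ip p{u_*}-\ip q{r_*}|+\|w\|\le M^c\sqrt N .
\end{equation}

\textbf{Step 3: the sign of $F$ governs recovery.} For unit vectors $\hat u\in\cC$ and $\hat r\in\cK$, let
\[
\mathcal Y(\hat r,\hat u)=\sqrt{1-\nu}\,\ip{\hat r}{A\hat u}+\ip p{\hat u}-\ip q{\hat r}.
\]
Assume \eqref{good}, and put $\alpha=\|u_*\|/\sqrt d$, so that $|\alpha-1|\le M^{c+1}/\sqrt N$. Given any $\hat r$, take $\hat u=u_*/\|u_*\|$ and $\tilde r=\|u_*\|\hat r$. The quadratic terms of $L(u_*,\tilde r)$ cancel, so
\begin{align*}
\alpha^2\sqrt d\,\mathcal Y(\hat r,\hat u)&=L(u_*,\tilde r)+(\alpha-1)\big(\ip p{u_*}-\ip q{\tilde r}\big)\\
&\ge F_*+\tfrac\nu2\|\tilde r-r_*\|^2-|\alpha-1|\big(|\ip p{u_*}-\ip q{r_*}|+\|q\|\,\|\tilde r-r_*\|\big)\\
&\ge F-M^{c'}
\end{align*}
for an absolute $c'$. The last step minimizes over $\|\tilde r-r_*\|$.

Fix $\eta'>0$. On \eqref{good}, the inequality $F\ge\eta'\sqrt d$ thus implies $\min_{\hat r}\max_{\hat u}\mathcal Y\ge\eta'/2$. Apply Lemma \ref{Lgordon} conditionally on $A$. Its extra term is $\sqrt\nu\,\gamma$, which tends to $0$ in probability. Lemma \ref{Lgeo} then gives the first inequality in
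\begin{equation}\label{sign}
\Pf\ge\P\{F\ge\eta'\sqrt d\}-o(1),\qquad1-\Pf\ge\P\{F\le-\eta'\sqrt d\}-o(1).
\end{equation}
For the second, note that $-L$ has the same form as $L$, with $(u,p)$ and $(r,q)$ exchanged and $A$ replaced by $-A^T$. Its value is $-F$. Repeat Steps 2 and 3 for $-L$, using $(M_1,M_2)=(4M,2M)$ and the second implication of Lemma \ref{Lgeo}.

\textbf{Step 4: the law of $F$.} Put
\[
X=\frac{2F-(\delta-m)-\kappa\Gamma}{\sqrt d},\qquad X_0=\frac{2F_0-(\delta-m)}{\sqrt d},\qquad Z=\frac{V-\delta}{\sqrt d}.
\]
By \eqref{init}, with probability $1-o(1)$ the variable $2F_0$ is a difference of independent chi-square variables with $V_\cC$ and $V_\cK$ degrees of freedom. Here $V_\cC-V_\cK$ has the law of $V-m$. By \eqref{MTb}, $Z$ has bounded variance, and $V_\cC/d$ and $V_\cK/d$ tend to $1$ in probability. The central limit theorem, applied conditionally on $(V_\cC,V_\cK)$, gives
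\[
\E e^{\ii sX_0}=e^{-2s^2}\E e^{\ii sZ}+o(1).
\]
Together with \eqref{cf}, this yields $\E e^{\ii sX}=\E e^{\ii sZ}+o(1)$ for every $s$. Since $Z$ is tight, L\'evy's continuity theorem along subsequences shows that the L\'evy distance between $X$ and $Z$ tends to $0$.

Now \eqref{sign} with $\eta'=\eta/4$ proves \eqref{main}. If $\liminf\sigma^2/d>0$, then $(V-\delta)/\sigma$ is asymptotically standard normal \cite{Kab}. Letting $\eta\downarrow0$ gives \eqref{profile}.\hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
Let $\mathcal O=\{1,3,\dots\}$. For a cone $\mathcal L$ that is not a subspace, the Grassmann angles are $\gamma_j(\mathcal L)=2\P\{V_{\mathcal L}-j\in\mathcal O\}$. If closed cones $\mathcal L,\mathcal L'\subset\R^m$ are not both subspaces, the kinematic formula \cite[Fact 5.10]{ALMT} says that a uniform rotation of $\mathcal L$ shares a ray with $\mathcal L'$ with probability $2\P\{V_{\mathcal L\times\mathcal L'}-m\in\mathcal O\}$.

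If $\cC$ is a subspace of dimension at most $m$, then $\Psi$ is almost surely injective on it, and this formula is the claim. If $\cC$ is a subspace of larger dimension, both sides equal $1$, because $V_{\Dc}$ is even with probability $1/2$.

Now suppose that $\cC$ is not a subspace, and let $\mathcal E=\{\cC\cap\ker\Psi\ne\{0\}\}$. On $\mathcal E$ the program fails. Off $\mathcal E$ the cone $\Psi\cC$ is closed, and it is not a subspace by the argument of Lemma \ref{Lgeo}. Theorems 3.1 and 3.5 and Corollary 3.6 of \cite{GKZ} give
\[
\P(\mathcal E)=\P\{\Psi\cC=\R^m\}=\gamma_m(\cC),\qquad\E[\gamma_j(\Psi\cC)1_{\mathcal E^c}]=\gamma_j(\cC)-\gamma_m(\cC)\quad(0\le j\le m).
\]
Rotations of $\R^m$ preserve $\mathcal E$ and the law of $\Psi$. Apply the kinematic formula to $\Psi\cC$ and $-\Dc$, with $V_{\Dc}$ independent of $\Psi$:
\[
\Pf=\gamma_m(\cC)+\E[\gamma_{m-V_{\Dc}}(\Psi\cC)1_{\mathcal E^c}]=\E\gamma_{m-V_{\Dc}}(\cC)=2\P\{V-m\in\mathcal O\}.
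\]
The two inequalities are the interlacing property \cite[Prop.~5.9]{ALMT} for $\Ds\times\Dc$.\hfill$\square$

\section{Proof of Lemma \ref{Lheat}}\label{appB}
Fix an integer $k\ge5/\varepsilon$, and let $\phi_s$ be the $N(0,s)$ density. Under (E1) put $\varrho_s=\sum_{j<k}(-s/2)^j\varrho^{(2j)}/j!$. The heat equation gives
\[
\partial_s(\varrho_s*\phi_s)=\frac{(-s/2)^{k-1}}{2(k-1)!}\,\varrho^{(2k)}*\phi_s ,
\]
so $\|\varrho_\nu*\phi_\nu-\varrho\|_{L^1}=O(\nu^k)$. Moreover $\varrho_\nu=\varrho(1+\nu\chi)$ almost everywhere, where $\chi(\zeta)$ has bounded moments of all orders. Under (E2), let $\varrho_\nu$ be the law of $\sqrt{1-\varsigma}\,\zeta+\sqrt{\varsigma-\nu}\,\gamma$. Then $\varrho_\nu*\phi_\nu$ is exactly the law of $\Psi_{11}$.

In both cases the moments of $\varrho_\nu$ of orders $0,1,2,3$ are $1,0,1-\nu,\kappa$. Restrict the positive part of $\varrho_\nu$ to $[-M/4,M/4]$, and normalize it to a probability law $\tilde\varrho$. The Markov and Cauchy--Schwarz inequalities give
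\[
\int(1+|x|^3)\,d|\tilde\varrho-\varrho_\nu|=O(\nu^k).
\]
Let $\tilde A\sim\tilde\varrho$, and let $A_{11}$ be its standardization. Then $|A_{11}|\le M$ and $|\sqrt{1-\nu}A_{11}-\tilde A|=O(M\nu^k)$, which gives the claim about $\kappa'$. After adding $\sqrt\nu\,\gamma$, this displacement costs $O(M^{3/2}\nu^k)=O(N^{-3})$ in total variation.\hfill$\square$

\section{Proofs of Lemmas \ref{Lstat} and \ref{Lvalue}}\label{appC}
We write $\E_w$ for expectation over $(w^0,w^1)$ with $A$ fixed. Taylor's formula at $0$ gives, for smooth $\psi$,
\begin{equation}\label{cum}
\E[A_{ij}\psi(A_{ij})]=\E\psi'(A_{ij})+\frac{\kappa'}2\E\psi''(A_{ij})+O\Big(M^4\sup_{[-M,M]}|\psi'''|\Big).
\end{equation}

\subsection{A Change of Variables}
The saddle point $z=z(B,w)$ is characterized by
\begin{equation}\label{VI}
\ip{Bz-w}{z'-z}\ge0\quad\text{for all }z'\in U\times R,\qquad B=\begin{pmatrix}b_1I&-\lambda A^T\\ \lambda A&b_2I\end{pmatrix}.
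\end{equation}
The symmetric part of $B$ is at least $\frac\nu4I$. Adding the inequalities for $z$ and $\tilde z=z(\tilde B,\tilde w)$ therefore gives
\begin{equation}\label{stab}
\|z-\tilde z\|\le4M\big(\|w-\tilde w\|+\|(B-\tilde B)\tilde z\|\big).
\end{equation}
In particular, $J=\partial z/\partial w$ exists almost everywhere and $\|J\|\le4M$.

Let $B+\Delta$ be a matrix of the same form, with $\|\Delta\|<\nu/4$. By \eqref{VI},
\[
z\big(B+\Delta,\;w+\Delta z(B,w)\big)=z(B,w).
\]
For fixed $w^0$, the map $w^1\mapsto w^1+\Delta z$ is the identity plus a contraction. It is thus a bi-Lipschitz bijection with positive Jacobian. Let $\phi$ be the density of $w^1$. Substituting this map, we obtain, for $\varphi$ of polynomial growth,
\begin{equation}\label{cov}
\E_w\varphi(z(B+\Delta,w),w^0)=\E_w[\varphi(z,w^0)\,W],\qquad W=\frac{\phi(w^1+\Delta z)}{\phi(w^1)}\det(I+\Delta J),
\end{equation}
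where $z$ and $J$ are evaluated at $(B,w)$. Since $z$ and $J$ are bounded, such averages are smooth in $(B,a_1,a_2)$. Also $\E_wW=1$.

Suppose now that only $\lambda A_{ij}$ is increased, by $\xi$, with $|\xi|\le2M\lambda$. The substitution is $p_j\mapsto p_j-\xi r_i$, $q_i\mapsto q_i+\xi u_j$. Evaluating $L$ at the unchanged saddle point shows that it sends
\begin{equation}\label{valshift}
F\mapsto F-\xi r_iu_j .
\end{equation}
Write
\[
u_j'=\frac{\partial u_j}{\partial p_j},\quad r_i'=\frac{\partial r_i}{\partial q_i},\quad P_{ij}=\frac{\partial u_j}{\partial q_i}-\frac{\partial r_i}{\partial p_j},\quad Q_{ij}=\frac{\partial u_j}{\partial q_i}\frac{\partial r_i}{\partial p_j}.
\]
The determinant in \eqref{cov} is $1+\xi P_{ij}+\xi^2(u_j'r_i'-Q_{ij})$. The density ratio is $\sum_k\xi^kY_k$, where
\[
Y_k=\sum_{\ell=0}^k\frac{(-1)^\ell}{\ell!\,(k-\ell)!}\,\big[u_j^\ell H_{k-\ell}(p_j^1)\big]\big[r_i^{k-\ell}H_\ell(q_i^1)\big].
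\]
Hence $W=\sum_k\xi^kW_k$, with
\begin{equation}\label{Wk}
W_1=Y_1+P_{ij},\qquad W_2=Y_2+Y_1P_{ij}+u_j'r_i'-Q_{ij},\qquad W_3=Y_3+Y_2P_{ij}+Y_1(u_j'r_i'-Q_{ij}).
\end{equation}
We suppress the indices $i,j$ on $Y_k$ and $W_k$.

The density ratio is at most $\exp(4M|\xi|(|H_1(p^1_j)|+|H_1(q^1_i)|))$. So $W$ and its first four derivatives in $\xi$ are $O_*(1)$ under $\E_w$, uniformly in $A$ and $\xi$. Finally, $\|J\|\le4M$ implies
\begin{equation}\label{PQ}
\|P\|=O_*(1),\qquad\|P\|_F+\|Q\|_F=O_*(\sqrt N),\qquad\sum_{ij}|Q_{ij}|=O_*(N).
\end{equation}

\subsection{Concentration}
We claim that, for all admissible $(\tau,\vartheta)$,
\begin{equation}\label{conc}
\varphi=\E\varphi+O_*(\sqrt N)\qquad\text{for }\varphi\in\{S_{k\ell},T_{k\ell},S^0_{k\ell},T^0_{k\ell}\}.
\end{equation}
The gradient of $\varphi$ in $(w^0,w^1)$ has norm $O_*(\sqrt N)$, because $\|z\|_\infty$ and $\|J\|$ are at most $4M$. By Lemma \ref{Ltools}(a), $\varphi-\bar\varphi(A)=O_*(\sqrt N)$ uniformly in $A$, where $\bar\varphi=\E_w\varphi$.

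Given $w$, both $H_\ell(p_j^0)$ and $H_\ell(p_j^1)$ have conditional mean $H_\ell(p_j)$. Therefore
\begin{equation}\label{same}
\E_wS_{k\ell}=\E_wS^0_{k\ell},\qquad\E_wT_{k\ell}=\E_wT^0_{k\ell}.
\end{equation}
To control $\bar\varphi$ we may thus take $\varphi$ of type $S^0$ or $T^0$, to which \eqref{cov} applies. By \eqref{stab} and $\lambda\|z\|=O_*(1)$, the smooth function $\bar\varphi$ is $O_*(\sqrt N)$-Lipschitz in the Frobenius norm. Hence $\sum_{ij}(\partial_{ij}\bar\varphi)^2=O_*(N)$, where $\partial_{ij}=\partial/\partial A_{ij}$. Applying \eqref{cov} to $\varphi-\bar\varphi(A)$ gives, uniformly in $A$,
\begin{equation}\label{der}
\partial_{ij}^k\bar\varphi=k!\,\lambda^k\,\E_w[(\varphi-\bar\varphi)W_k]=O_*(\lambda^k\sqrt N),\qquad1\le k\le4 .
\end{equation}
Changing $A_{ij}$ within $[-M,M]$ therefore changes $\bar\varphi$ by at most $2M|\partial_{ij}\bar\varphi|+O_*(N^{-1/2})$. The squares of these bounds sum to $O_*(N)$, uniformly in $A$. Lemma \ref{Ltools}(c) now proves \eqref{conc}.

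Next apply Lemma \ref{Ltools}(b) in the variable $p^1/\sqrt{a_1}$ to the vector fields with coordinates $u_j$, $u_j^2$ and $u_jH_1(p_j^1)$. Each coordinate and each row of the Jacobian is $O_*(1)$. We get
\begin{equation}\label{div}
D_1:=S_{11}-\sum_ju_j'=O_*(\sqrt N),\qquad2\sum_ju_ju_j'=S_{21}+O_*(\sqrt N),\qquad\sum_jH_1(p_j^1)u_j'=S_{12}+O_*(\sqrt N).
\end{equation}
The same holds for $r$, with $D_2:=T_{11}-\sum_ir_i'$.

\subsection{Proof of Lemma \ref{Lstat}}
Let $\varphi$ be any $S^0_{k\ell}$ or $T^0_{k\ell}$, and put $\tilde\varphi=\varphi-\E\varphi=O_*(\sqrt N)$. Differentiating the Gaussian density in $a_1,a_2$, and using \eqref{cov} with diagonal $\Delta$ for $b_1,b_2$, gives
\begin{equation}\label{dpar}
\nabla_\vartheta\E\varphi=\E\big[\tilde\varphi\,(\tfrac12S_{02},\ \tfrac12T_{02},\ -D_1,\ -D_2)\big]=O_*(N).
\end{equation}
Here we used $\E S_{02}=\E T_{02}=0$.

For $\tau>0$ we have $\partial_\tau\bar\varphi=\frac1{2\tau}\sum_{ij}A_{ij}\partial_{ij}\bar\varphi$. By \eqref{cum}, \eqref{der} and $\E_wW_k=0$ for $k\ge1$,
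\begin{equation}\label{dtau}
\partial_\tau\E\varphi=\frac1d\E\Big[\tilde\varphi\sum_{ij}W_2\Big]+\frac{3\kappa'\lambda}{2d}\E\Big[\tilde\varphi\sum_{ij}W_3\Big]+O_*(\sqrt N).
\end{equation}

Consider $\sum W_3$. By \eqref{PQ} and Cauchy--Schwarz, the terms containing $P$ or $Q$ sum to $O_*(N^{3/2})$. The other terms are products of a sum over $i$ and a sum over $j$. By \eqref{conc} and \eqref{div}, each factor is a constant of size $O_*(N)$ plus $O_*(\sqrt N)$. So $\sum W_3$ is a constant plus $O_*(N^{3/2})$. Since $\E\tilde\varphi=0$, the second term of \eqref{dtau} is $O_*(\sqrt N)$.

For $\sum W_2$, the operator norm bound in \eqref{PQ} gives $\sum Y_1P_{ij}=O_*(N)$. Also $\sum u_j'r_i'=(S_{11}-D_1)(T_{11}-D_2)$, and the product $S_{11}T_{11}$ cancels the middle term of $\sum Y_2$. Hence
\begin{equation}\label{W2}
\sum_{ij}W_2=\tfrac12S_{02}T_{20}+\tfrac12T_{02}S_{20}-D_1T_{11}-D_2S_{11}+O_*(N).
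\end{equation}

Now let $\vartheta(\tau)$ start at the initial point of the straight path and solve
\begin{equation}\label{ode}
\dot\vartheta=-\frac1d\,\E(T_{20},\ S_{20},\ T_{11},\ S_{11}).
\end{equation}
The right side is continuous in $(\tau,\vartheta)$. By Peano's theorem, a solution exists until $\tau=1-\nu$ or until it reaches the boundary of $[\nu/4,2]^4$. Along it, \eqref{dpar}--\eqref{W2} give
\[
\frac{\mathrm d}{\mathrm d\tau}\E\varphi=\frac1d\E\Big[\tilde\varphi\big(\tfrac12S_{02}\tilde T_{20}+\tfrac12T_{02}\tilde S_{20}-D_1\tilde T_{11}-D_2\tilde S_{11}\big)\Big]+O_*(\sqrt N)=O_*(\sqrt N),
\]
where a tilde denotes centering. With \eqref{same}, all the means therefore stay within $O_*(\sqrt N)$ of their initial values.

By \eqref{init}, \eqref{stand} and the identity $\ip h{\Pi_\cC h}=\|\Pi_\cC h\|^2$, these initial values are the ones in the lemma, up to $O_*(\sqrt N)$. Each coordinate of \eqref{ode} is thus $-1+O_*(N^{-1/2})$, and $\vartheta(\tau)$ stays within $O_*(N^{-1/2})$ of the straight path. That path keeps distance at least $\nu/4$ from the boundary, so the solution exists up to $\tau=1-\nu$. By \eqref{dpar}, passing from $\vartheta(\tau)$ to the straight path changes each mean by $O_*(\sqrt N)$. Together with \eqref{conc}, this proves the lemma.\hfill$\square$

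\subsection{Proof of Lemma \ref{Lvalue}}
Along the straight path, realize $w^1$ as $\sqrt{1-\tau-\nu/2}$ times a fixed standard Gaussian vector. The saddle point is unique, so the envelope theorem gives, for $\tau>0$,
\begin{equation}\label{env}
\dot F=\frac\lambda{2\tau}\sum_{ij}A_{ij}r_iu_j-\frac12\big(S_{11}+T_{20}-S_{20}-T_{11}\big).
\end{equation}
By the substitution behind \eqref{cov} and by \eqref{valshift}, increasing $\lambda A_{ij}$ by $\xi$ changes $\E_w[r_iu_je^{\ii\theta F}]$ into
\[
\E_w\big[r_iu_je^{\ii\theta F}e^{-\ii\theta\xi r_iu_j}W\big].
\]
Apply \eqref{cum} to this function, and recall that $\lambda$ and $\theta$ are $O_*(N^{-1/2})$. The third-derivative remainder, and the terms of the second derivative that contain $\theta$, contribute $O_*(1)$ in total. We obtain
\begin{equation}\label{exp}
\frac\lambda{2\tau}\sum_{ij}\E[A_{ij}r_iu_je^{\ii\theta F}]=\frac1{2d}\E\Big[e^{\ii\theta F}\sum_{ij}\big(r_iu_jW_1-\ii\theta r_i^2u_j^2+\kappa'\lambda\,r_iu_jW_2\big)\Big]+O_*(1).
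\end{equation}
We evaluate the three sums using \eqref{Wk}, \eqref{PQ}, \eqref{div} and Lemma \ref{Lstat}:
\begin{align*}
\sum_{ij}r_iu_jW_1&=S_{11}T_{20}-S_{20}T_{11}+O_*(N)=d\,(S_{11}+T_{20}-S_{20}-T_{11})+O_*(N),\\
\sum_{ij}r_i^2u_j^2&=S_{20}T_{20}=d^2+O_*(N^{3/2}),\\
\sum_{ij}r_iu_jW_2&=\tfrac12S_{12}T_{30}-S_{21}T_{21}+\tfrac12S_{30}T_{12}+\tfrac14S_{21}T_{21}+O_*(N^{3/2})=\tfrac32d^{3/2}\Gamma+O_*(N^{3/2}).
\end{align*}
The term $\frac14S_{21}T_{21}$ comes from $u_j'r_i'$. The first sum cancels the last term of \eqref{env}, which leaves
\begin{equation}\label{drift}
\E[\dot Fe^{\ii\theta F}]=\Big(-\frac{\ii\theta d}2+\frac34\kappa'\sqrt\tau\,\Gamma\Big)\E e^{\ii\theta F}+O_*(1).
\end{equation}

Take $\theta=0$ and integrate over $[0,1-\nu]$. We have $2\E F_0=\delta-m+o(1)$ by \eqref{init}, and $(1-\nu)^{3/2}\kappa'\Gamma=\kappa\Gamma+o(1)$ by Lemma \ref{Lheat} and \eqref{Gbound}. This proves \eqref{mean}.

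For $\theta=2s/\sqrt d$, put $\psi(\tau)=\E e^{\ii\theta F_\tau}$. Then \eqref{drift} reads
\[
\dot\psi=\big(2s^2+\tfrac34\ii\theta\kappa'\sqrt\tau\,\Gamma\big)\psi+O_*(N^{-1/2}).
\]
The real part of the coefficient is the constant $2s^2$, so the error remains $o(1)$ when this linear equation is integrated. This proves \eqref{cf}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZLL} H. Zhang, Y. Liu, and H. Lei, ``On the phase transition of corrupted sensing,'' arXiv:1705.07539, 2017.
\bibitem{FM} R. Foygel and L. Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{SCL} Z. Sun, W. Cui, and Y. Liu, ``Phase transitions in recovery of structured signals from corrupted measurements,'' arXiv:2101.00599, 2021.
\bibitem{HR} Q. Han and H. Ren, ``Gaussian random projections of convex cones: Approximate kinematic formulae and applications,'' arXiv:2212.05545, 2022.
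\bibitem{CL} J. Chen and Y. Liu, ``Stable recovery of structured signals from corrupted sub-Gaussian measurements,'' arXiv:1709.05827, 2017.
\bibitem{DT} D. Donoho and J. Tanner, ``Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing,'' arXiv:0906.2530, 2009.
\bibitem{OT} S. Oymak and J. A. Tropp, ``Universality laws for randomized dimension reduction, with applications,'' \emph{Inf. Inference}, vol. 7, 2018.
\bibitem{HS} Q. Han and Y. Shen, ``Universality of regularized regression estimators in high dimensions,'' arXiv:2206.07936, 2022.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol. 3, 2014; arXiv:1303.6672.
\bibitem{MT} M. B. McCoy and J. A. Tropp, ``From Steiner formulas for cones to concentration of intrinsic volumes,'' \emph{Discrete Comput. Geom.}, vol. 51, 2014.
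\bibitem{Kab} Z. Kabluchko, ``Central limit theorems for conic intrinsic volumes and Wiener chaos analysis of convex cones,'' arXiv:2611.39126, 2026.
\bibitem{GNP} L. Goldstein, I. Nourdin, and G. Peccati, ``Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula,'' \emph{Ann. Appl. Probab.}, vol. 27, 2017.
\bibitem{GKZ} F. G\"otze, Z. Kabluchko, and D. Zaporozhets, ``Grassmann angles and absorption probabilities of Gaussian convex hulls,'' arXiv:1911.04184, 2019.
\bibitem{EGP} A. Edelman, A. Guionnet, and S. P\'ech\'e, ``Beyond universality in random matrix theory,'' arXiv:1405.7590, 2014.
\bibitem{EPRSY} L. Erd\H{o}s, S. P\'ech\'e, J. A. Ram\'irez, B. Schlein, and H.-T. Yau, ``Bulk universality for Wigner matrices,'' \emph{Comm. Pure Appl. Math.}, vol. 63, 2010.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837, 2014.
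\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko, and L. Pastur, ``Asymptotic properties of large random matrices with independent entries,'' \emph{J. Math. Phys.}, vol. 37, 1996.
\bibitem{BM} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.
\bibitem{Ramer} R. Ramer, ``On nonlinear transformations of Gaussian measures,'' \emph{J. Funct. Anal.}, vol. 15, 1974.
\bibitem{Zhou} H. Zhou, ``Equilibrium fluctuations and exact ties in random matrix games,'' arXiv:2611.38719, 2026.
\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' \emph{Lecture Notes in Math.}, vol. 1317, 1988.
\bibitem{Pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' \emph{Lecture Notes in Math.}, vol. 1206, 1986.
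\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\end{thebibliography}

\end{document}
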